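\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{tikz}
\usepackage[round]{natbib}
\usepackage{url}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}[section]

\newcommand{\dom}{\operatorname{dom}}
\newcommand{\unroll}{\operatorname{unroll}}
\newcommand{\FP}{\mathsf{FP}}
\newcommand{\SharpP}{\#\mathsf{P}}

\title{A Short Proof of the Tractability Dichotomy\\ for Plated Factor Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Plated factor graphs describe discrete models with repeated structure, and tensor variable elimination computes their partition functions without unrolling them. Assuming the Exponential Time Hypothesis, Obermeyer et al.\ (2019) showed that this algorithm succeeds on a graph exactly when inference on that graph is possible in time polynomial in the plate sizes. Their proof combines a general treewidth lower bound for inference with a Ramsey-theoretic symmetrization of junction trees. We give a proof that needs neither. When the algorithm fails, the graph contains a path from one plate to another through their intersection, and this path alone can count the satisfying assignments of any CNF formula. Our argument assumes only $\FP\ne\SharpP$, which is also necessary. It recovers the full six-way characterization of tractability, including the conditions on treewidth, plated junction trees and excluded minors.
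\end{abstract}

\section{Introduction}\label{sec:intro}

Exact inference in a discrete graphical model amounts to summing a product of local tables, whose arrangement is recorded by a factor graph \citep{kschischang2001}. Large models usually consist of many copies of a few parts, and plates \citep{buntine1994} record this repetition.

\citet{obermeyer2019} combined the two notations in \emph{plated factor graphs} and introduced \emph{tensor variable elimination}, an inference algorithm that works on the plated description. On some graphs the algorithm stops with an error. Their main theorem says that under the Exponential Time Hypothesis (ETH), no algorithm is polynomial in the plate sizes on those graphs. This is their Theorem~2, and their Theorem~4 extends it to an equivalence of six conditions.

Their proof takes an indirect route. Starting from a hypothetical fast algorithm, it uses a theorem of \citet{kwisthout2010} to bound the treewidth of every unrolled graph. The resulting junction trees need not respect the plates. They are made symmetric by induction on the plates, with four colouring arguments and a procedure for merging duplicate nodes. The symmetric tree then excludes a certain minor, and the absence of this minor implies that the algorithm succeeds.

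In this work we start from the error instead. An error exhibits a path, which we call a \emph{crossing}, that runs from a plate $a$ to a plate $b$ through their intersection. We let $a$ index the variables of a CNF formula and $b$ index its clauses. The number of satisfying assignments can then be read off from one partition function, by the identity~\eqref{eq:count} below. This proves the main theorem without treewidth, junction trees or Ramsey's theorem. The only outside fact it uses is the $\SharpP$-completeness of counting satisfying assignments. It also weakens the hypothesis from ETH to $\FP\ne\SharpP$.

We then prove the remaining equivalences. No symmetrization is needed there either, because a successful run of the algorithm builds a junction tree that is symmetric from the outset. This part additionally uses two textbook facts about treewidth. We assume no result of \citet{obermeyer2019}.

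\section{Related Work}\label{sec:related}

The model, the algorithm and the six conditions are due to \citet{obermeyer2019}, and theirs is the only earlier proof of the equivalence that we know. We keep their observation that an error exposes two variables with incomparable plate sets. \citet{chiang2020} convert a successful run into a factor graph grammar, whose derivations are tree decompositions of bounded width. Our construction of a plated junction tree is similar to theirs, and both follow the classical passage from an elimination order to a junction tree.

Lower bounds for inference have been studied for arbitrary families of graphs. \citet{chandrasekaran2008} and \citet{kwisthout2010} give conditional hardness results for families of large treewidth, the former by transferring hard instances from a grid minor. We also transfer hard instances from a minor. In our setting the minor is visible in the plated graph, so no structure theorem is needed to find it.

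The closest precedent for our strategy comes from probabilistic databases. \citet{dalvi2007} show that conjunctive queries are $\SharpP$-hard if they are not \emph{hierarchical}, the basic example being $R(x),S(x,y),T(y)$. A crossing has the same shape as the chains they call \emph{inversions}, with plates in the role of query variables. Their theorems concern query probabilities, and we do not use them.

Our counting identity is assembled from known ideas. \citet{bannach} use inclusion--exclusion to reduce \#SAT to a \#2SAT problem with weights $\pm1$. \citet{cygan2016} relate hitting sets to independent sets of bipartite graphs modulo~2, which is a monotone parity version of the identity. Modular arithmetic in counting reductions goes back to \citet{valiant1979permanent}, and \citet{laakkonen2023} use it to simplify many such reductions. Restricted Boltzmann machines are known to be hard to evaluate \citep{long2010}, and \citet{wardefarley2023} encode CNF formulas in them clause by clause. Our contribution is to apply such an encoding directly to every graph that tensor variable elimination rejects.

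\section{Model: Plated Factor Graphs}\label{sec:model}

\begin{definition}
A \emph{plated graph} is a finite undirected graph in which each vertex $z$ carries a subset $P(z)$ of a finite set $B$ of \emph{plates}. We say that $z$ \emph{lies in} $b$ if $b\in P(z)$, and write $P(X)=\bigcup_{z\in X}P(z)$ for a set $X$ of vertices. A \emph{plated factor graph} $G=(V,F,E,P)$ is a bipartite plated graph on \emph{variables} $V$ and \emph{factors} $F$ such that $P(v)\subseteq P(f)$ for every edge $(v,f)\in E$. Each variable $v$ has a finite domain $\dom(v)$.
\end{definition}

We assume that every variable is adjacent to a factor.\footnote{An isolated variable can be given a constant factor $1$ in the same plates. This changes neither the partition function nor any of the conditions studied below.}

Fix \emph{plate sizes} $M\colon B\to\{1,2,\dots\}$. An \emph{index} for $L\subseteq B$ is a choice of $i(b)\in\{1,\dots,M(b)\}$ for each $b\in L$. For any plated graph $G$, the graph $\unroll(G,M)$ has one \emph{copy} $z[i]$ of each vertex $z$ for each index $i$ for $P(z)$. Two copies are adjacent when the original vertices are adjacent and the indices agree on all common plates.

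In a plated factor graph, a copy of a factor $f$ is therefore adjacent to exactly one copy of each variable of $f$. The tensor of $f$ gives each copy $f[i]$ its own \emph{table}, a function of the values of these adjacent copies. The \emph{partition function}, called \textsc{PlatedSumProduct} by \citet{obermeyer2019}, is
\[
Z(G,M)=\sum_{\xi}\ \prod_{f\in F}\ \prod_{i} f[i](\xi),
\]
where $\xi$ ranges over assignments to all variable copies and $i$ over indices for $P(f)$. In complexity statements $G$ and its domains are fixed. The input consists of $M$, in unary, and tables of rational numbers, in binary.

Our proofs are organized around the following notion.

\begin{definition}\label{def:crossing}
A \emph{crossing} in a plated graph is a path $z_0,z_1,\dots,z_r$ with $r\ge2$ such that, for some plates $a$ and $b$, the vertex $z_0$ lies in $a$ but not $b$, every interior vertex lies in both, and $z_r$ lies in $b$ but not $a$. Membership in other plates is unrestricted.
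\end{definition}

Three properties follow at once.
\begin{itemize}
\item[(C1)] In a plated factor graph the ends of a crossing are variables, because a factor lies in every plate of each of its neighbours.
\item[(C2)] Suppose that a connected set of vertices, all lying in both $a$ and $b$, has one neighbour in $a$ but not $b$ and another in $b$ but not $a$. Joining these neighbours through the set gives a crossing.
\item[(C3)] Let $M(a)=n$ and $M(b)=m$, and let all other plates have size $1$. A crossing then unrolls to $n$ vertices $z_0[i]$, $m$ vertices $z_r[j]$, and for each pair $(i,j)$ a separate copy of the interior joining $z_0[i]$ to $z_r[j]$. This is a subdivision of $K_{n,m}$.
\end{itemize}

\begin{example}\label{ex:rbm}
The shortest crossing is the restricted Boltzmann machine, the path $x,g,y$ with $P(x)=\{a\}$, $P(g)=\{a,b\}$ and $P(y)=\{b\}$.
\end{example}

\begin{example}
The path below is a longer crossing. If the middle factor is deleted, no crossing remains, although the plates still overlap without being nested.
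\begin{center}
\begin{tikzpicture}[x=1.3cm,
  var/.style={circle,draw,minimum size=7mm,inner sep=0pt},
  fac/.style={rectangle,draw,minimum size=6mm,inner sep=0pt}]
\node[var] (v0) at (0,0) {$v_0$};
\node[fac] (f1) at (1,0) {$f_1$};
\node[var] (v1) at (2,0) {$v_1$};
\node[fac] (f2) at (3,0) {$f_2$};
\node[var] (v2) at (4,0) {$v_2$};
\node[fac] (f3) at (5,0) {$f_3$};
\node[var] (v3) at (6,0) {$v_3$};
\draw (v0)--(f1)--(v1)--(f2)--(v2)--(f3)--(v3);
\draw[rounded corners] (-0.55,-0.9) rectangle (5.5,0.55);
\draw[rounded corners] (0.5,-0.55) rectangle (6.55,0.9);
\node at (-0.35,-0.68) {$a$};
\node at (6.35,0.66) {$b$};
\end{tikzpicture}
\end{center}
\end{example}

\section{Inference: Tensor Variable Elimination}\label{sec:inference}

We first recall the algorithm and show that it fails exactly on graphs with a crossing. We then show that a crossing makes inference $\SharpP$-hard.

\subsection{The algorithm and when it succeeds}\label{sec:algorithm}

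Algorithm~\ref{alg:tve} is the algorithm of \citet{obermeyer2019}, written so that each step handles one connected component.\footnote{The original handles all components for a given $L$ before choosing $L$ again. This is one of the orders allowed here. Our results hold for every order.} A step takes a component $C$ with variables $V_c$, factors $F_c$ and plate set $L$, and replaces it by one factor $f'$ on the set $N$ of its outside neighbours. For each index $i'$ for $P(N)$, the new table is
\begin{equation}\label{eq:step}
f'[i']=\prod_{i}\ \sum_{\xi_i}\ \prod_{f\in F_c}f[i],
\end{equation}
where $i$ ranges over the indices for $L$ that extend $i'$, and $\xi_i$ over assignments to $\{v[i]\mid v\in V_c\}$.

\begin{algorithm}[ht]
\caption{\textsc{TensorVariableElimination} \citep{obermeyer2019}}\label{alg:tve}
\begin{algorithmic}
\State $s\gets1$
\While{$F\neq\emptyset$}
  \State Pick a set $L\in\{P(f)\mid f\in F\}$ of largest size.
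  \State Pick a connected component $C=V_c\cup F_c$ of the subgraph induced by $\{z\mid P(z)=L\}$.
  \State Let $N$ be the set of vertices outside $C$ that have a neighbour in $C$.
  \State \textbf{if} $N\ne\emptyset$ and $P(N)=L$ \textbf{then} stop with \textbf{error}.
  \State Compute $f'$ by \eqref{eq:step} and delete $C$.
  \State \textbf{if} $N=\emptyset$ \textbf{then} $s\gets s\cdot f'$ \textbf{else} add the factor $f'$ with neighbours $N$ and plates $P(N)$.
\EndWhile
\State \Return $s$
\end{algorithmic}
\end{algorithm}

The original criterion for success is phrased in terms of minors.

\begin{definition}
A \emph{minor} of a plated graph is obtained by repeatedly deleting a vertex or an edge, erasing a plate from all plate sets, or contracting an edge whose ends have equal plate sets. A \emph{forbidden minor} is a minor that is a path $u,v,w$ with $P(u)=\{a\}$, $P(v)=\{a,b\}$ and $P(w)=\{b\}$, where $a\ne b$. For a plated factor graph one also requires that a variable be among the vertices merged into $u$, and likewise for $w$.
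\end{definition}

\begin{theorem}\label{thm:success}
Algorithm~\ref{alg:tve} succeeds on $G$ iff $G$ has no crossing, and this holds iff $G$ has no forbidden minor.
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{sec:proof-success}.
\end{proof}

\subsection{Complexity of plated inference}\label{sec:complexity}

The lower bound rests on one calculation, which we carry out for the shortest crossing.

\begin{example}\label{ex:count}
Let $\varphi$ be a CNF formula with $n\ge1$ Boolean variables and at least one clause. Let $\#\varphi$ be its number of satisfying assignments, and let $\nu(x)$ be the number of its clauses falsified by $x\in\{0,1\}^n$. Write down every clause $n+1$ times, obtaining a list $c_1,\dots,c_m$. In Example~\ref{ex:rbm}, take domains $\{0,1\}$, sizes $M(a)=n$ and $M(b)=m$, and tables
\[
g_{ij}(x_i,y_j)=
\begin{cases}
0&\text{if $y_j=1$ and giving variable $i$ the value $x_i$ makes a literal of $c_j$ true,}\\
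1&\text{otherwise.}
\end{cases}
\]
Fix $x$ and $j$. For $y_j=0$ the product $\prod_i g_{ij}(x_i,y_j)$ is $1$. For $y_j=1$ it is $1$ if $x$ falsifies $c_j$, and $0$ otherwise. Summing over $y_j$ thus gives $2$ for a falsified clause and $1$ for a satisfied clause, so the partition function is
\begin{equation}\label{eq:count}
Z_\varphi=\sum_{x\in\{0,1\}^n}\ \prod_{j=1}^m\ \sum_{y_j\in\{0,1\}}\ \prod_{i=1}^n g_{ij}(x_i,y_j)
=\sum_{x\in\{0,1\}^n}2^{(n+1)\nu(x)}
\equiv\#\varphi \pmod{2^{n+1}}.
\end{equation}
Since $0\le\#\varphi\le2^n$, the remainder of $Z_\varphi$ modulo $2^{n+1}$ is exactly $\#\varphi$.
\end{example}

Computing $\#\varphi$ from $\varphi$ is $\SharpP$-complete \citep{valiant1979enumeration}. The hypothesis $\FP\ne\SharpP$ says precisely that it cannot be done in polynomial time, and so it follows from ETH.

\begin{theorem}\label{thm:complexity}
Let $G$ be a plated factor graph in which every domain has at least two elements.
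\begin{enumerate}
\item[(a)] If Algorithm~\ref{alg:tve} succeeds on $G$, it computes $Z(G,M)$ in polynomial time.
\item[(b)] If it fails, computing $Z(G,M)$ is $\SharpP$-hard, even for tables with entries in $\{0,1\}$.
\end{enumerate}
Hence if $\FP\ne\SharpP$, and in particular under ETH, Algorithm~\ref{alg:tve} succeeds on $G$ iff $Z(G,M)$ is computable in polynomial time.
\end{theorem}
\begin{proof}[Proof outline]
The complete proof is in Appendix~\ref{sec:proof-complexity}. For (a), each step is an application of the distributive law, and the number of steps does not depend on $M$. For (b), take the crossing given by Theorem~\ref{thm:success}. Let its last factor be $g_{ij}$, let its other factors enforce equality, and set all remaining factors to $1$. Then $Z(G,M)$ is a known multiple of $Z_\varphi$.
\end{proof}

The hypothesis cannot be weakened further. After denominators are cleared, the positive terms and the negative terms of $Z(G,M)$ each sum, in absolute value, to a $\SharpP$ function. So if $\FP=\SharpP$, every plated factor graph admits polynomial-time inference, including Example~\ref{ex:rbm}.

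\section{Conclusion}\label{sec:conclusion}

The tractability of a plated factor graph is decided by whether it contains a crossing. If it does not, tensor variable elimination succeeds. If it does, the crossing can count satisfying assignments. The same path accounts for the other characterizations of \citet{obermeyer2019}: it contracts to their forbidden minor, it unrolls to graphs of unbounded treewidth, and it reappears in every plated junction tree. Theorem~\ref{thm:tfae} in Appendix~\ref{sec:proof-tfae} gives this full statement.

\appendix

\section{Proofs}\label{sec:proofs}

Throughout, $L$, $C=V_c\cup F_c$, $N$ and $f'$ refer to one step of Algorithm~\ref{alg:tve}. A factor adjacent to $C$ has a plate set containing $L$. This set equals $L$ by maximality, so the factor belongs to $C$. A variable adjacent to $C$ has a plate set contained in $L$, and it belongs to $C$ if equality holds. Therefore
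\begin{equation}\label{eq:boundary}
\text{every $v\in N$ is a variable with $P(v)\subsetneq L$.}
\end{equation}
A step preserves the property that every variable is adjacent to a factor, so $F_c$ is never empty. Each completed step thus decreases $\sum_{f\in F}(1+|P(f)|)$, and every run ends either in an error or with the empty graph.

\subsection{Proof of Theorem~\ref{thm:success}}\label{sec:proof-success}

\begin{lemma}\label{lem:invariant}
If a completed step turns $G$ into $G'$, then $G$ has a crossing iff $G'$ has one.
\end{lemma}
\begin{proof}
A crossing that avoids $C$ and $f'$ belongs to both graphs, so we consider the others.

($\Leftarrow$) Suppose that a crossing of $G'$ contains $f'$. By (C1), $f'$ is an interior vertex, so $a,b\in P(f')\subseteq L$. Its two neighbours on the crossing belong to $N$, so in $G$ we can replace $f'$ by a path inside $C$.

($\Rightarrow$) Suppose that a crossing of $G$ meets $C$. Its ends are outside $C$, since they are variables and, by \eqref{eq:boundary}, a variable of $C$ has the same plates as all its neighbours. Let $p$ be the vertex just before the first visit to $C$, and $q$ the vertex just after the last. Then $p,q\in N$, with $p$ lying in $a$ and $q$ in $b$. So $f'$ lies in both plates, and we can replace everything between $p$ and $q$ by $f'$.
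\end{proof}

\begin{lemma}\label{lem:minor}
A plated graph, or a plated factor graph, has a forbidden minor iff it has a crossing.
\end{lemma}
\begin{proof}
Given a crossing, remove all other vertices, edges and plates, and contract its interior. In a plated factor graph the ends are variables by (C1). Conversely, let $u,v,w$ be a forbidden minor. The plates $a$ and $b$ were never erased, so vertices that were merged agree on membership in them. Hence (C2) applies to the connected set of vertices merged into $v$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:success}]
A successful run ends with the empty graph, so by Lemma~\ref{lem:invariant} its input has no crossing.

Suppose that a run stops with an error, so $N\ne\emptyset$ and $P(N)=L$. Choose $u\in N$ with $P(u)$ maximal under inclusion. By \eqref{eq:boundary} there is a plate $b\in L\setminus P(u)$, and some $w\in N$ lies in $b$. By maximality there is a plate $a\in P(u)\setminus P(w)$. Now (C2), applied to $C$ and its neighbours $u,w$, gives a crossing in the current graph. By Lemma~\ref{lem:invariant} the input has one too.

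The statement about minors is Lemma~\ref{lem:minor}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:complexity}}\label{sec:proof-complexity}

\begin{proof}
(a) The unrolled graph contains one copy of $C$ for each index $i$ for $L$. By \eqref{eq:boundary}, the variables of a copy occur only in factors of that copy, so by distributivity they can be summed out separately for each $i$. The resulting table is a function of copies of the variables in $N$, and which copies these are depends only on the restriction of $i$ to $P(N)$. Multiplying the tables with a common restriction gives \eqref{eq:step}. Thus each step preserves $s\cdot Z(G,M)$. The empty graph has $Z=1$, so the output is correct.

Let $\mu=\prod_b M(b)$, and let implied constants depend on $G$. There are $O(1)$ steps, each using $O(\mu)$ arithmetic operations. Every new entry is an expression in $+$ and $\times$ with $O(\mu)$ occurrences of old entries, so a step multiplies the largest bit length by $O(\mu)$. The running time is therefore polynomial.

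(b) By Theorem~\ref{thm:success} and (C1), $G$ has a crossing $v_0,f_1,v_1,\dots,f_k,v_k$ with $k\ge1$. Name two elements of each domain $0$ and $1$. Given $\varphi$, take $n$, $m$ and $g_{ij}$ from Example~\ref{ex:count}, and unroll as in (C3). Let the table of $f_t[i,j]$ depend only on the values $\alpha$ and $\beta$ of its adjacent copies of $v_{t-1}$ and $v_t$. The table is $0$ unless $\alpha,\beta\in\{0,1\}$, in which case it is
\[
\mathbf 1[\alpha=\beta]\quad\text{for }t<k,
\qquad\qquad
g_{ij}(\alpha,\beta)\quad\text{for }t=k.
\]
Let every factor off the crossing be identically $1$.

In an assignment of nonzero weight, the values $x_i$ of $v_0[i]$ and $y_j$ of $v_k[j]$ are in $\{0,1\}$, and every interior variable $v_t[i,j]$ equals $x_i$. Any assignment of this form has weight $\prod_{i,j}g_{ij}(x_i,y_j)$, whatever values it gives to the variables off the crossing. Hence
\[
Z(G,M)=D\cdot Z_\varphi,
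\]
where $D$ is the product of the domain sizes of all copies of variables off the crossing. Each vertex has at most $nm$ copies, so the tables and $D$ can be computed from $\varphi$ in polynomial time. By \eqref{eq:count}, $\#\varphi$ is the remainder of $Z(G,M)/D$ modulo $2^{n+1}$.
\end{proof}

\subsection{The six equivalent conditions}\label{sec:proof-tfae}

We first recall plated junction trees, and then prove the strong form of the main theorem.

\begin{definition}
A \emph{junction tree} of a factor graph is a tree whose nodes are sets of variables, called \emph{bags} and possibly empty, such that (i) every variable belongs to a bag, (ii) the variables of each factor belong to a common bag, and (iii) the bags containing any given variable form a subtree. The \emph{treewidth} of the factor graph is the least $w$ such that some junction tree has all bags of size at most $w+1$.
\end{definition}

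\begin{definition}
A \emph{plated junction tree} of $G=(V,F,E,P)$ is a junction tree of $(V,F,E)$, with each bag $X$ placed in the plates $P(X)$, such that (iv) every variable $v$ belongs to a bag $X$ with $P(X)=P(v)$. It unrolls as a plated graph, and the copy $X[i]$ contains, for each $v\in X$, the copy of $v$ indexed by the restriction of $i$ to $P(v)$.
\end{definition}

\begin{theorem}\label{thm:tfae}
Consider the following conditions on a plated factor graph $G$.
\begin{enumerate}
\item Algorithm~\ref{alg:tve} succeeds on $G$.
\item $Z(G,M)$ is computable in polynomial time.
\item The treewidth of $\unroll(G,M)$ is bounded independently of $M$.\footnote{Treewidth is nondecreasing in each plate size, so this is the same as being constant once all plate sizes are large.}
\item Some plated junction tree of $G$ unrolls to a junction tree of $\unroll(G,M)$ for every $M$.
\item Some plated junction tree of $G$ has no forbidden minor.
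\item $G$ has no forbidden minor.
\end{enumerate}
Conditions 1, 3, 4, 5 and 6 are equivalent, and they imply 2. If every domain has at least two elements and $\FP\ne\SharpP$, then all six are equivalent.
\end{theorem}
\begin{proof}
Theorem~\ref{thm:success} gives ($1\Leftrightarrow6$). Theorem~\ref{thm:complexity}(a), whose proof does not use the bound on domain sizes, gives ($1\Rightarrow2$). Under the extra hypotheses, Theorem~\ref{thm:complexity}(b) gives ($2\Rightarrow1$). It remains to prove $1\Rightarrow4\Rightarrow3\Rightarrow6$ and $4\Rightarrow5\Rightarrow6$. By Lemma~\ref{lem:minor}, we may read ``crossing'' for ``forbidden minor''.

($1\Rightarrow4$) We use induction on the length of a successful run. We also require that $\emptyset$ be a bag, and that
\begin{itemize}
\item[(v)] the variables of each factor $f$ belong to a bag $X$ with $P(X)\subseteq P(f)$.
\end{itemize}
For the empty graph take the single bag $\emptyset$. Otherwise let the first step turn $G$ into $G'$, and let $T'$ be the tree for $G'$. It has a bag $X\supseteq N$ with $P(X)\subseteq L$: apply (v) to $f'$, or take $X=\emptyset$ if $N=\emptyset$.

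If $V_c=\emptyset$, then $C$ is a single factor with variables $N$, and $T'$ serves for $G$ too. If not, attach a new leaf $Y=V_c\cup N$ to $X$. Since $P(Y)=L$, this bag gives (iv) for $V_c$ and (v) for $F_c$. Now unroll. Since $P(X)\subseteq P(Y)$, each copy $Y[i]$ is adjacent to exactly one copy of $X$, so we have only added leaves to the tree $\unroll(T',M)$. The members of $Y[i]$ that come from $N$ belong to that copy of $X$, and those that come from $V_c$ belong to no other bag. This preserves (iii). Finally, $Y[i]$ gives (i) and (ii) for the $i$th copy of $C$. The case $M\equiv1$ shows that the new tree is itself a junction tree of $G$.

($4\Rightarrow3$) Every unrolled bag has at most $|V|$ members.

($3\Rightarrow6$) Suppose that $G$ has a crossing, and unroll as in (C3) with $m=n$. Let $H$ be the graph on the variable copies in which two are adjacent when they share a factor. Every junction tree of $\unroll(G,M)$ is a tree decomposition of $H$. The graph $H$ contains a subdivision of $K_{n,n}$, and so has $K_n$ as an ordinary graph minor. Taking minors does not increase treewidth, and $K_n$ has treewidth $n-1$ \citep[Chapter~12]{diestel2017}. As $n$ is arbitrary, condition~3 fails.

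($4\Rightarrow5$) By (C3) with $n=m=2$, a crossing in the tree of condition~4 would unroll to a cycle.

($5\Rightarrow6$) Let $v_0,f_1,\dots,f_k,v_k$ be a crossing of $G$, and let $T$ be any plated junction tree of $G$. We find a crossing in $T$. By (ii), choose bags $X_t\supseteq\{v_{t-1},v_t\}$ for $1\le t\le k$. Each $X_t$ lies in both $a$ and $b$. For $t<k$, so does every bag between $X_t$ and $X_{t+1}$, because it contains $v_t$ by (iii). Hence all the $X_t$ belong to one component $K$ of the subgraph of $T$ induced by the bags lying in both plates.

By (iv), some bag containing $v_0$ does not lie in $b$. Every bag on the path from $X_1$ to this bag contains $v_0$ and so lies in $a$. The first of them outside $b$ is therefore a neighbour of $K$ that lies in $a$ but not $b$. The same argument with $X_k$ and $v_k$ gives a neighbour of $K$ in $b$ but not $a$. By (C2), $T$ has a crossing.
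\end{proof}

\end{document}
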